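# The Phase Transition Between Interpolation and Extrapolation in Online Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In online domain generalization, an adversary combines finitely many strongly convex risks using coefficients that sum to one and are at least $-\alpha$. The minimax regret is $\Theta(\log T)$ when $\alpha=0$ and can be $\Theta(\sqrt T)$ for any $\alpha>0$, but the known hard environments depend on $\alpha$. We fix the environments and ask how one rate turns into the other as $\alpha$ grows. For generic smooth environments, regardless of their number and of the dimension, the change occurs at a single critical radius. We prove that the minimax regret at this radius has one of exactly three orders: $\log T$, $T^{1/4}$ or $T^{1/3}$. Each occurs on an open set of instances, and we give matching upper and lower bounds throughout a neighborhood of the critical radius. In the two polynomial cases, the regret of empirical risk minimization is the *square* of the optimal regret.

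## 1 Introduction

A predictor trained on several environments may be tested outside their convex hull. Krueger et al. (2020) model this by allowing the weights on the training risks to be as small as $-\alpha$. Rosenfeld, Ravikumar and Risteski (2021) turn that model into a repeated game. For interpolation ($\alpha=0$), they find that the minimax regret is $\Theta(\log T)$ and that empirical risk minimization (ERM) attains it. For extrapolation ($\alpha>0$), they find that deterministic algorithms can fail and that the optimal rate is $\sqrt T$.

These conclusions have different quantifiers. The interpolation bound concerns any given environments. The extrapolation bounds start from $\alpha$ and then construct environments, each time with curvature of order $1/\alpha$. A learner faces the reverse situation: its environments are given, and it needs to know how far beyond them it can go. This leads to our question: **for fixed environments, how does interpolation turn into extrapolation, and what is the regret at the point where it does?**

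One might expect no uniform answer. Special environments produce infinitely many different exponents at the transition (Section 3.3). Perturbing them does not obviously help, since the adversary selects from a family with as many parameters as there are environments, and large families contain highly degenerate risks that survive perturbation. We show that, generically, the growing playable region never meets such a risk *first*. Only three kinds of transition remain.

| Type | Event at the critical radius $\alpha_c$ | Minimax regret at $\alpha_c$ | ERM at $\alpha_c$ | Coefficient of $\sqrt T$ at $\alpha_c+\epsilon$ |
|---|---|---|---|---|
| Jump | A distant predictor ties with the optimum | $\log T$ | $\log T$ | $\sqrt\epsilon$ |
| Wall | Curvature vanishes just as the constraint becomes active | $T^{1/4}$ | $T^{1/2}$ | $\epsilon$ |
| Cusp | Curvature vanishes at any other optimum | $T^{1/3}$ | $T^{2/3}$ | $\sqrt\epsilon$ |

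Our contributions are as follows.

- We prove this classification and determine the minimax regret up to constants, jointly in $T$ and $\alpha-\alpha_c$.
- We determine the regret of ERM. It has the optimal rate below the critical radius, even when playable risks are non-convex. It is polynomially suboptimal at a wall or cusp, and has linear regret beyond the critical radius.
- We show that all three types occur robustly with three environments and one parameter. A cusp already appears in ridge-regularized logistic regression.

## 2 The Extrapolation Game for Fixed Environments

**Game setup.** Let $B\subset\mathbb R^d$ be a closed ball. The risks $f_1,\dots,f_E$ are $C^\infty$ near $B$, have positive definite Hessians on $B$, and have no common minimizer over $B$. Write $F=(f_1,\dots,f_E)$, and for $w\in\mathbb R^E$ put
$$f_w=\langle w,F\rangle,\qquad \Phi(w)=\min_B f_w,\qquad D_w=f_w-\Phi(w).$$
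Let $\mathbb A=\{\lambda:\sum_e\lambda_e=1\}$. The playable region is the simplex
$$\Lambda_\alpha=\{\lambda\in\mathbb A:\lambda_e\ge-\alpha\text{ for all }e\},$$
whose center we denote by $o$.

On round $t$ the player picks $\hat\beta_t\in B$, possibly at random, and then observes $\lambda_t\in\Lambda_\alpha$. The adversary is oblivious. The value of the game is
$$V_T(\alpha)=\inf_{\text{player}}\ \sup_{\lambda_1,\dots,\lambda_T}\mathbb E\Big[\sum_{t=1}^T f_{\lambda_t}(\hat\beta_t)-\Phi\Big(\sum_{t=1}^T\lambda_t\Big)\Big].$$
It is nondecreasing in $\alpha$. ERM plays any minimizer of $\sum_{s<t}f_{\lambda_s}$, and we write $R_T^{\rm ERM}(\alpha)$ for its worst-case regret. Minimizers are global unless stated otherwise.

**Degenerate minimizers.** Cover $\partial B$ by finitely many charts in which $B=\{\beta_1\ge0\}$. A minimizer $\beta$ of $f_\lambda$ has one of the following *local models*, in $m$ variables.

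- If $\beta$ is interior, the model is *free*, with $m=d$.
- If $\beta\in\partial B$ and $\nabla f_\lambda(\beta)\ne0$, all nearby risks increase at a positive rate in $\beta_1$. We restrict them to $\partial B$ and obtain a *free* model with $m=d-1$.
- If $\beta\in\partial B$ and $\nabla f_\lambda(\beta)=0$, we have a *wall* model, with $m=d$ and the constraint $\beta_1\ge0$.

In each model the gradient vanishes and the Hessian is positive semidefinite. The minimizer is *degenerate* if this Hessian is singular, which requires $m\ge1$.

**The critical radius.** Call $\lambda$ *stable* if $f_\lambda$ has a unique minimizer $b(\lambda)$ and this minimizer is nondegenerate. Strong convexity makes all of $\Lambda_0$ stable. Near a nondegenerate minimizer, all nearby risks are strongly convex in the local model. Hence the stable set is open, $b$ is continuous on it, and
$$\|\beta-b(\lambda)\|^2\lesssim D_\lambda(\beta)\qquad(\beta\in B)\tag{1}$$
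uniformly over compact sets of stable weights. Define
$$\alpha_c=\sup\{\alpha:\text{every }\lambda\in\Lambda_\alpha\text{ is stable}\}\in(0,\infty].$$

When $\alpha_c<\infty$, write $\Lambda=\Lambda_{\alpha_c}$ and let $\Gamma$ be the closure of the graph of $b$ over $\operatorname{int}\Lambda$. The transition is a **jump** if $\Gamma$ contains no degenerate minimizer. It is a **cusp** if $\Gamma$ contains a degenerate minimizer with a free model. Otherwise it is a **wall**.

**Generic environments.** A property is *generic* if, starting from any environments, it holds after adding Lebesgue-almost any $E$-tuple of polynomials of degree at most $11$ that preserves the assumptions above. All sufficiently small tuples preserve them.

**Notation.** We write $\epsilon=\alpha-\alpha_c$ and $\epsilon_\pm=\max(\pm\epsilon,0)$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the environments. They never depend on $T$, and depend on $\alpha$ only when we say that $\alpha$ is fixed.

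## 3 Theoretical Results

We start with two lemmas that convert geometry into regret. Both are proved in Appendix D. For $q>2$, put
$$a=\frac{q-2}{2(q-1)},\qquad \Psi(\gamma,s)=\frac{\log(1+\gamma s)}{\gamma},\qquad\Psi(0,s)=s.$$
A term with denominator zero is omitted from any minimum.

**Lemma 1.** *Let $q>2$ and $\gamma,J\in[0,1]$. Suppose there are a map $\pi:B\to B$ and points $b_p\in B$ such that, for all $p\in\Lambda_\alpha$ and $\beta\in B$,*
$$f_p(\pi\beta)\le f_p(\beta)+CJ^2,\qquad \|\pi\beta-b_p\|\lesssim J+\min\big\{D_p(\beta)^{1/q},(D_p(\beta)/\gamma)^{1/2}\big\}.\tag{2}$$
*Then $V_T(\alpha)\lesssim\Psi(\gamma,T^a)+J\sqrt T$.*

Taking $J=1$ shows that $V_T(\alpha)\lesssim\sqrt T$ for every fixed $\alpha$. For lower bounds we use the second difference
$$\Delta_{\lambda,u}(\delta)=2\Phi(\lambda)-\Phi(\lambda+\delta u)-\Phi(\lambda-\delta u).$$

**Lemma 2.** *If $\lambda\pm u\in\Lambda_\alpha$ and $2/\sqrt T\le\delta\le1/6$, then*
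$$V_T(\alpha)\gtrsim\delta^{-2}\Delta_{\lambda,u}(\delta)\log(T\delta^2).$$

### 3.1 Minimax Regret Near the Critical Radius

**Theorem 1.** *For generic environments, $V_T(\alpha)=\Theta(\log T)$ for each fixed $\alpha<\alpha_c$, and $V_T(\alpha)=\Theta(\sqrt T)$ for each fixed $\alpha>\alpha_c$. If $\alpha_c<\infty$, there are $\epsilon_0,T_0>0$ such that, uniformly over $|\epsilon|\le\epsilon_0$ and $T\ge T_0$,*
$$V_T(\alpha_c+\epsilon)\asymp\begin{cases}\log T+\sqrt{\epsilon_+T}&\text{at a jump},\\[2pt] \Psi(\epsilon_-,T^{1/4})+\epsilon_+\sqrt T&\text{at a wall},\\[2pt] \Psi(\epsilon_-,T^{1/3})+\sqrt{\epsilon_+T}&\text{at a cusp}.\end{cases}$$

*Proof sketch.* Consider a degenerate point of $\Gamma$. A connectedness argument shows that every nearby stationary point with weight in $\Lambda$ is a global minimizer. Its curvature is therefore nonnegative, so the degenerate point *minimizes curvature* among these stationary points. The Lagrange conditions for this auxiliary problem have exactly as many equations as unknowns, whatever $d$ and $E$ are. Generically their solutions are nondegenerate. This leaves one flat direction, in which the risk grows quartically in a free model and cubically at a wall. Lemmas 1 and 2 then apply with $q=4$ or $q=3$. At a jump, the competing minimizers turn out to be dominated throughout $\Lambda$, so they cost the player nothing until $\alpha$ exceeds $\alpha_c$. The full proof is in Appendix A. ∎

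The types differ even before the transition. Ahead of a jump, the coefficient of $\log T$ stays bounded. Ahead of a wall or cusp, it diverges like $1/(\alpha_c-\alpha)$. At a finite horizon the intermediate rates also hold on a whole interval of radii, of width of order $T^{-1/4}$ at a wall and $T^{-1/3}$ at a cusp.

### 3.2 Empirical Risk Minimization

**Theorem 2.** *For generic environments, $R_T^{\rm ERM}(\alpha)=\Theta(\log T)$ for each fixed $\alpha<\alpha_c$, and $R_T^{\rm ERM}(\alpha)=\Theta(T)$ for each fixed $\alpha>\alpha_c$. If $\alpha_c<\infty$, then uniformly over $-\epsilon_0\le\epsilon\le0$ and $T\ge T_0$,*
$$R_T^{\rm ERM}(\alpha_c+\epsilon)\asymp\begin{cases}\log T&\text{at a jump},\\ \Psi(\epsilon_-,T^{1/2})&\text{at a wall},\\ \Psi(\epsilon_-,T^{2/3})&\text{at a cusp}.\end{cases}$$

The proof is in Appendix B. The exponent doubles because the minimax regret is governed by changes of order $t^{-1/2}$ in the average weight, whereas ERM can be made to chase changes of order $t^{-1}$.

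### 3.3 All Three Transitions Occur

**Theorem 3.** *For $d=1$ and $E=3$, each type occurs on a nonempty $C^3$-open set of environments. For $E=2$ and any $d$, every generic transition is a jump.*

The examples, given in Appendix C, are elementary. The cusp is a logistic regression in which a feature's correlation with the label changes sign between environments. In the jump example, playable risks stop being convex at $\alpha=1/2$, while $\alpha_c=1$.

Genericity cannot be dropped from Theorem 1. For every integer $j\ge2$, Appendix C also gives environments with $V_T(\alpha_c)\asymp T^{(j-1)/(2j-1)}$.

## 4 Related Work

The game is due to Rosenfeld et al. (2021). Abernethy et al. (2009) relate regret to the regularity of $\Phi$, obtaining logarithmic rates from flatness and $\sqrt T$ lower bounds from non-differentiability. This accounts for the two regimes away from $\alpha_c$. Lemma 1 starts from their minimax duality and retains a negative excess-risk term, as in the offset complexities of Rakhlin and Sridharan (2015).

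Intermediate rates are known under curvature assumptions. Huang et al. (2017) analyze Follow-the-Leader on strongly convex sets, and Lemma 2 uses the same kind of Bayesian adversary as their lower bound. On $q$-uniformly convex sets, with average gradients bounded away from zero, Kerdreux et al. (2020) bound the regret of Follow-the-Leader by $O(T^{2a})$. Tsuchiya and Ito (2024) obtain $T^a$ up to logarithmic factors for stochastic losses. The dependence of these exponents on $q$ is therefore not new. In those works $q$ is assumed. Here we determine which values of $q$ the game produces, and prove matching adversarial bounds for each generic instance on both sides of the transition.

Generic singularities of minimum functions are a classical subject (Bryzgalova, 1977; Arnold, 1984). Jongen et al. (1986) classify the critical points of generic one-parameter programs, and Drusvyatskiy et al. (2016) establish regularity at generic parameter values. Our adversary can select exceptional values of arbitrarily many parameters. We obtain a finite list by classifying only the first contact with the growing simplex. The square-root onset and inverse-linear divergence at a cusp are the familiar mean-field exponents of Landau theory.

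## 5 Conclusion and Future Directions

For generic fixed environments, extrapolation has the regret rate of interpolation up to a critical radius. The passage to $\sqrt T$ regret then follows one of three laws, and in two of them ERM is already far from optimal at the critical radius.

Our constants depend on the instance, and the minimax upper bound uses duality, so we make no claim of computational efficiency. It would be useful to find a simple algorithm that attains all three laws without knowing $\alpha_c$. We also leave open parameter sets with corners, and genericity within narrower families such as exactly quadratic risks.

## A Proof of Theorem 1

We first treat fixed $\alpha<\alpha_c$. By (1), Lemma 1 applies with $\pi$ the identity, $q=4$, $\gamma=1$ and $J=0$. It gives $V_T\lesssim\log T$.

For the lower bound, suppose $\Delta_{\lambda,u}(1/6)=0$ whenever $\lambda\pm u\in\Lambda_0$. Then the concave function $\Phi$ is affine on $\Lambda_0$. The function $\lambda\mapsto D_\lambda(b(o))$ is then affine, nonnegative and zero at $o$, so $b(o)$ minimizes every $f_e$. This was excluded. Lemma 2 therefore gives $V_T(0)\gtrsim\log T$.

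From now on $\alpha_c<\infty$ and $|\epsilon|$ is small.

### A.1 Consequences of Genericity

Let $I$ be a nonempty proper subset of the environments. Let $M_I$ consist of the $\lambda\in\mathbb A$ whose coordinates in $I$ are all equal. If their common value is $-\alpha$, we call $\alpha$ the *level* of $\lambda$. Let $u_1,\dots,u_k$ be a basis of
$$\mathcal U_I=\Big\{u:\sum_eu_e=0,\ u_e=0\text{ for }e\in I\Big\}.$$
Then $k=E-|I|-1$ and $\dim M_I=k+1$. We write $\mathbf 1_e$ for the coordinate vectors of $\mathbb R^E$.

In a free model put $S=\mathbb R^m$, and in a wall model put $S=\{\beta_1=0\}$. Let $P$ be the orthogonal projection onto $S$. For a unit vector $v\in\mathbb R^m$ and $z\in\mathbb R^m$, write
$$H=\nabla^2f_\lambda(\beta),\qquad Q(w)=\nabla^2f_w(\beta)[v,v]+z\cdot\nabla f_w(\beta).$$
Consider the following system in the unknowns $\lambda\in M_I$, $\beta\in S$, $v$ and $z$:
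$$\nabla f_\lambda(\beta)=0,\qquad Hv=0,\qquad P\nabla_\beta Q(\lambda)=0,\qquad Q(u_i)=0\quad(i\le k).\tag{3}$$
It has $2m+k+\dim S$ equations and the same number of unknowns.

A *critical point* of $f_\lambda$ means a critical point of its restriction to $\operatorname{int}B$ or to $\partial B$. A *tangential tie* consists of a set $I'$, a weight $\lambda'\in M_{I'}$, and distinct critical points $\beta',\beta''$ of $f_{\lambda'}$, such that $f_w(\beta')=f_w(\beta'')$ for $w=\lambda'$ and for all $w\in\mathcal U_{I'}$.

**Lemma 3.** *Generically, the following hold for every $I$ and every model.*

- **(G1)** *At a degenerate minimizer with $\lambda\in M_I$, the map $(u,s)\mapsto\nabla f_u(\beta)+Hs$ from $\mathcal U_I\times S$ to $\mathbb R^m$ is onto.*
- **(G2)** *The Jacobian of (3) is invertible at every solution.*
- **(G3)** *At every solution of (3), $Q(\mathbf 1_e-\mathbf 1_j)\ne0$ for $e\in I$ and $j\notin I$. In a wall model, also $v_1\ne0$ and $\partial_{\beta_1}Q(\lambda)\ne0$.*
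- **(G4)** *At every solution of (3), no other critical point of $f_\lambda$ has value $f_\lambda(\beta)$, and there is no tangential tie at the level of $\lambda$.*
- **(G5)** *Distinct critical points of any $f_\lambda$, $\lambda\in\mathbb A$, have distinct values of $F$.*

*Proof.* We use the parametric transversality theorem (Guillemin and Pollack, 1974, §2.3). Suppose a smooth system of $N$ equations depends on a parameter, and its derivative in the parameter has rank $N$ at every solution. Then, for almost every parameter, its derivative in the unknowns has rank $N$ at every solution. In particular, there is no solution if there are fewer than $N$ unknowns.

Polynomials of degree at most $11$ realize arbitrary derivatives of orders $0$ through $3$ at three distinct points. To adjust one point, multiply a cubic by fourth powers of affine functions vanishing at the other two. Thus, for linearly independent vectors $w$, we can vary all these derivatives of the functions $f_w$ independently.

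The vectors $\lambda,u_1,\dots,u_k,\mathbf 1_e-\mathbf 1_j$ are linearly independent, and
$$\nabla_\beta Q(\lambda)=\nabla^3f_\lambda[v,v]+Hz.$$
The first, second and third derivatives of $f_\lambda$ therefore control, in turn, $\nabla f_\lambda$, $Hv$ and $\nabla_\beta Q(\lambda)$. The Hessians of the other functions control their values of $Q$. This proves (G2). A failure of (G3) adds an independent equation or, in the case $v_1=0$, removes an unknown. This proves (G3).

Introducing another critical point adds equally many unknowns and independent equations. Requiring its value to equal $f_\lambda(\beta)$ adds one more equation, which proves the first part of (G4).

For the second part, put $k'=\dim\mathcal U_{I'}$. Apart from its two critical points, a tangential tie at the level of $\lambda$ adds $k'$ unknowns and $k'+1$ equations. Label its points so that $\beta''\ne\beta$. These equations are then controlled by $F(\beta'')$. If $\beta'=\beta$, omit both the unknown $\beta'$ and its criticality equations. In either case the system is overdetermined. Similarly, apart from its two critical points, a failure of (G5) imposes $E$ independent equations on $E-1$ unknowns.

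Finally, if (G1) fails, there is $z\ne0$ with $PHz=0$ and $z\cdot\nabla f_{u_i}=0$ for all $i$.

*Case 1: $Hz=0$.* Normalize $z$ to unit length. Together with $\nabla f_\lambda=0$, we have $2m+k$ independent equations in $m+k+\dim S$ unknowns. This is overdetermined in a wall model. In a free model, minimality supplies the further equation $\nabla^3f_\lambda[z,z,z]=0$.

*Case 2: $Hz\ne0$.* The model is a wall, and we scale $z$ so that $Hz$ is the first coordinate vector $\mathbf e_1$. A unit vector $v\in\ker H$ has $v_1=v\cdot Hz=0$ and is not parallel to $z$. The conditions
$$\nabla f_\lambda=0,\qquad Hv=0,\qquad Hz-\mathbf e_1\in\mathbb Rv,\qquad z\cdot\nabla f_{u_i}=0$$
are locally $3m+k-1$ equations in $3m+k-2$ unknowns. They are independent because $H\mapsto(Hv,\ Hz\bmod v)$ is surjective on symmetric matrices. ∎

### A.2 Curvature at First Contact

Let $\mathcal K$ be the set of pairs in $\operatorname{int}\Lambda\times B$ that satisfy the first-order necessary condition for a minimum. The graph of $b$ is closed in $\mathcal K$ by continuity. It is open in $\mathcal K$ by local strong convexity. Hence

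$$\text{a connected subset of $\mathcal K$ that meets the graph of $b$ lies in that graph.}\tag{4}$$

Fix a degenerate pair $(\lambda_0,\beta_0)\in\Gamma$, which we call the base point, and a unit vector $v_0$ in the kernel of its Hessian. Since $\lambda_0$ is unstable, the set $I=\{e:\lambda_{0,e}=-\alpha_c\}$ is nonempty. Let $n$ be the vector with entries $n_e=\lambda_e+\alpha_c$ for $e\in I$. In a wall model, include the additional entry $n_0=\beta_1$. In a free model, read $n_0$ as zero.

By (G1), the entries of $n$ and $\nabla f_\lambda(\beta)$ have independent differentials. Complete them to coordinates $(n,\nabla f_\lambda,\zeta)$ centered at the base point.

In a small coordinate cube, $\mathcal K$ is connected. In a free model it is given by $n_e>0$ and $\nabla f_\lambda=0$. In a wall model, the equation $\partial_1f_\lambda=0$ is replaced by the condition that $(n_0,\partial_1f_\lambda)$ lie on one of the two nonnegative half-axes. By (4), all these pairs are global minimizers.

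On the manifold $\mathcal C=\{\nabla f_\lambda=0\}$, define
$$h(n,\zeta,v)=\nabla^2f_\lambda(\beta)[v,v].$$
We have just shown, after taking limits, that $h\ge0$ when $n\ge0$. Also $h(0,0,v_0)=0$. Thus the base point locally minimizes $v\cdot Hv$ subject to
$$\lambda\in\lambda_0+\mathcal U_I,\qquad\beta\in S,\qquad\|v\|=1,\qquad\nabla f_\lambda(\beta)=0.$$
By (G1), the last constraint has a Lagrange multiplier $z$. The Lagrangian is $L=Q(\lambda)$, and its stationarity gives a solution of (3). In particular, (G4) shows that **$\beta_0$ is the only minimizer of $f_{\lambda_0}$.**

Let $\omega$ collect all unknowns of (3) except the level. An invertible recombination of the equations turns (3) into $L=0$, $\partial_\omega L=0$. At a solution, the Jacobian row for $L=0$ vanishes outside the level column. So (G2) implies that $\partial_\omega^2L$ is invertible. This matrix is the bordered Hessian of the constrained problem. Hence the Hessian of $h(0,\cdot,\cdot)$ is nonsingular at $(0,v_0)$, and therefore positive definite. It follows that the kernel of $H$ at the base point is exactly $\mathbb Rv_0$.

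Since $h=L$ on $\mathcal C$, at the base point we have $\partial h/\partial n_e=Q(\mathbf 1_e-\mathbf 1_j)$ for $j\notin I$. In a wall model we also have $\partial h/\partial n_0=\partial_{\beta_1}Q(\lambda_0)$. These derivatives are nonnegative, so (G3) makes them positive. Consequently, near the base point,
$$h(n,\zeta,v)=h(0,\zeta,v)+\sum_i\kappa_in_i,\qquad h(0,\zeta,v)\asymp\|\zeta\|^2+\|v-v_0\|^2,$$
for functions $\kappa_i\asymp1$.

Let $\sigma$ be the least eigenvalue of $H$. It has an eigenvector near $v_0$. Put
$$\rho=\|\lambda-\lambda_0\|^2+\|\beta-\beta_0\|^2+n_0.$$
For nearby pairs in $\mathcal C\cap(\Lambda_\alpha\times B)$ we have $n_e\ge-\epsilon$, and so
$$\sigma\ge c(\rho+\epsilon_-)-C\epsilon_+.\tag{5}$$
If moreover $\lambda_e=-\alpha$ for all $e\in I$, then
$$\sigma\le C(\rho+\epsilon_-)-c\epsilon_+.\tag{6}$$

### A.3 Reduction to One Variable

Keep the same base point. Set $q=4$ in a free model and $q=3$ in a wall model, and put $J=\epsilon_+^{1/(q-2)}$.

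Choose coordinates $\beta=(x,y)$ centered at $\beta_0$, with $x$ scalar and $H_{yy}\succ0$. In a free model, take the $x$-axis along $v_0$. In a wall model, take $x=\beta_1$, which works because $(v_0)_1\ne0$. In a small box, minimizing over $y$ gives a smooth curve $\beta_\lambda(x)$. Put $U_\lambda(x)=f_\lambda(\beta_\lambda(x))$. Its second derivative is $\det H/\det H_{yy}$, which is $\sigma$ times a positive factor of order one.

By (G1), some $u\in\mathcal U_I$ has $v_0\cdot\nabla f_u(\beta_0)\ne0$. The curve $\beta_{\lambda_0}$ is tangent to $v_0$ at $x=0$. After choosing the sign of $u$, we therefore have, locally,
$$-\partial_\theta U'_{\lambda+\theta u}(x)=-\frac{d}{dx}f_u(\beta_{\lambda+\theta u}(x))\asymp1.\tag{7}$$
Scale $u$ so that $p\pm u\in\Lambda_\alpha$ for every $p\in\Lambda_\alpha$ near $\lambda_0$.

For such $p$, the implicit function theorem gives a smooth solution $\theta=\theta_p(x)$ of $U'_{p+\theta u}(x)=0$. By (7) and (5), for small $\theta$ and small feasible $x$,
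$$U'_{p+\theta u}(x)=\kappa\cdot(\theta_p(x)-\theta),\qquad \theta_p'(x)\ge c(|x|^{q-2}+\epsilon_-)-C\epsilon_+,\tag{8}$$
where $\kappa\asymp1$.

Choose a point of $M_I$ of level $\alpha$ within $O(|\epsilon|)$ of $\lambda_0$. Moving it by $O(|\epsilon|)$ along $u$ gives a point $\lambda^\epsilon$ with $\theta_{\lambda^\epsilon}(0)=0$. On the corresponding curve in $\mathcal C$ we have $\rho\lesssim|x|^{q-2}+\epsilon^2$. Thus (6) gives
$$\theta'_{\lambda^\epsilon}(x)\le C(|x|^{q-2}+\epsilon_-)-c\epsilon_+.\tag{9}$$

We draw three consequences.

**Growth.** Let $b_p$ minimize $f_p$. Because $\beta_0$ is the unique minimizer at $\lambda_0$, the point $b_p$ is near $\beta_0$, and $D_p\gtrsim1$ outside the box. Write $b_p=\beta_p(x_p)$. Either $\theta_p(x_p)=0$, or $x_p=0$ lies on the wall and $\theta_p(0)\ge0$. In both cases, integrating (8) twice gives
$$U_p(x)-U_p(x_p)\ge c(r^q+\epsilon_-r^2)-C\epsilon_+r^2,\qquad r=|x-x_p|.$$
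Hence either $r\lesssim J$ or $D_p(x,y)\gtrsim r^q+\epsilon_-r^2$. The risk grows at least quadratically away from the curve $\beta_p$. If the model is a restriction to $\partial B$, it also grows linearly away from $\partial B$. Since $D_p$ is bounded, we obtain, for all $\beta\in B$,
$$\|\beta-b_p\|\lesssim J+\min\big\{D_p(\beta)^{1/q},(D_p(\beta)/\epsilon_-)^{1/2}\big\}.\tag{10}$$

**Second differences for $\epsilon\le0$.** Any two predictors satisfy
$$\Delta_{\lambda,u}(\delta)\ge\delta\big(f_u(\beta)-f_u(\beta')\big)-D_\lambda(\beta)-D_\lambda(\beta').\tag{11}$$
Take $\lambda=\lambda^\epsilon$, $\beta=\beta_\lambda(0)$ and $\beta'=\beta_\lambda(r)$ with $r>0$. By (8), $\beta$ is the minimizer. By (7)–(9), the right side of (11) is at least $c\delta r-C(r^q+\epsilon_-r^2)$. Choosing $r$ to be a small multiple of $\min\{\delta^{1/(q-1)},\delta/\epsilon_-\}$ yields
$$\Delta_{\lambda^\epsilon,u}(\delta)\gtrsim\delta^2\min\{\delta^{-2a},1/\epsilon_-\}\qquad(0<\delta\le1).\tag{12}$$

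**Second differences for $\epsilon>0$.** Consider the weights $\lambda^\epsilon+\theta u$ with $|\theta|\le2C\epsilon$, where $C$ is the constant in (8). None has a minimizer with $0<x<cJ$, for small enough $c$, because (9) would make $U''$ negative there. By (8), the left endpoint has $U'>0$ on $x\ge0$, and the right endpoint has $U'<0$ on $x\le0$.

The interval of values of $\theta$ is thus covered by two nonempty closed sets: those having a minimizer with $x\le0$, and those having one with $x\ge cJ$. These sets must intersect. At the resulting weight $\lambda$, (7) and (11) give
$$\Delta_{\lambda,u}(\delta)\gtrsim J\delta\qquad(0<\delta\le1).\tag{13}$$

### A.4 Competing Minimizers

The set $\Gamma$ has exactly one point above each $\lambda_0\in\Lambda$. If one such point is degenerate, this follows from the uniqueness proved in A.2. If one is nondegenerate, it continues to a unique continuous branch of local minimizers. By (4), that branch equals $b$ on the nearby part of $\operatorname{int}\Lambda$, so $b$ has no other limit at $\lambda_0$. Thus $b$ extends continuously to $\Lambda$.

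Say that $\beta'$ *dominates* $\beta$ if $f_\lambda(\beta')\le f_\lambda(\beta)$ for all $\lambda\in\Lambda$.

**Lemma 4.** *Every $\beta\in B$ is dominated by a point of $b(\Lambda)$. If $\beta$ minimizes $f_p$ for some $p\in\Lambda$, then $b(p)$ dominates it. If in addition $\beta\in b(\Lambda)$, then $\beta=b(p)$.*

*Proof.* Let $p$ be any minimizer of $\lambda\mapsto D_\lambda(\beta)$ on $\Lambda$. For $\lambda\in\Lambda$ and $0<s\le1$, put $p_s=p+s(\lambda-p)$. Since $\Phi(p_s)\ge\Phi(p)+sf_{\lambda-p}(b(p_s))$,
$$0\le D_{p_s}(\beta)-D_p(\beta)\le s\big(f_{\lambda-p}(\beta)-f_{\lambda-p}(b(p_s))\big).$$
Dividing by $s$ and letting $s\to0$ gives $f_\lambda(\beta)-f_\lambda(b(p))\ge D_p(\beta)\ge0$. This proves the first two claims.

If $b(p')$ minimizes $f_p$, then $b(p)$ dominates it and hence minimizes $f_{p'}$. The two points therefore dominate each other. They have the same value of $F$, and so they coincide by (G5). ∎

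Suppose $\lambda_0\in\Lambda$ has a minimizer $\beta'\ne b(\lambda_0)$. The affine function
$$g(\lambda)=f_\lambda(\beta')-f_\lambda(b(\lambda_0))$$
is nonnegative on $\Lambda$ and vanishes at $\lambda_0\in\partial\Lambda$. It therefore vanishes on the smallest face containing $\lambda_0$, so we have a tangential tie at level $\alpha_c$. By (G5), $g$ is not identically zero, and hence $g(o)>0$.

### A.5 Completing the Proof

**Walls and cusps.** System (3) has a solution at level $\alpha_c$. By (G4) and the preceding paragraph, every weight in $\Lambda$ has a unique minimizer. Each therefore has a neighborhood in which either (1) or (10) holds. Finitely many of these neighborhoods cover $\Lambda_\alpha$ for all small $|\epsilon|$.

The bound (10) with $q=3$ implies the one with $q=4$, and (1) implies both. Thus (2) holds with $\pi$ the identity and $\gamma=\epsilon_-$, where $q=3$ at a wall and $q=4$ at a cusp. Lemma 1 gives the upper bounds.

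For the lower bounds, use a degenerate pair with this value of $q$. If $\epsilon\le0$, apply Lemma 2 and (12) with $\delta=\epsilon_-^{1/(2a)}+2/\sqrt T$. This gives
$$V_T\gtrsim\delta^{-2a}\log(T\delta^2)\asymp\Psi(\epsilon_-,T^a).$$
If $\epsilon>0$, monotonicity gives $V_T\gtrsim T^a$. Lemma 2 and (13), with $\delta=2/\sqrt T$, give $V_T\gtrsim J\sqrt T$.

**Jumps.** We claim that
$$\|\beta-b(p)\|^2\lesssim D_p(\beta)\qquad(p\in\Lambda,\ \beta\in b(\Lambda)).\tag{14}$$
When $\beta$ is near $b(p)$, this follows from nondegeneracy, uniformly by compactness of $\Gamma$. On the remaining compact set of pairs, $D_p(\beta)>0$ by Lemma 4. This proves (14).

Let $\pi\beta\in b(\Lambda)$ dominate $\beta$. For $p\in\Lambda_\alpha$, let $p'$ be the nearest point of $\Lambda$, and set $b_p=b(p')$. Since $\|p-p'\|\lesssim\epsilon_+$,
$$f_p(\pi\beta)\le f_p(\beta)+C\epsilon_+,\qquad \|\pi\beta-b_p\|^2\lesssim D_{p'}(\pi\beta)\le D_p(\beta)+C\epsilon_+.$$
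Lemma 1, with $q=4$, $\gamma=1$ and $J=\sqrt{\epsilon_+}$, gives the upper bound.

We already have $V_T\gtrsim\log T$, so it remains to prove $V_T\gtrsim\sqrt{\epsilon T}$ when $\epsilon T\ge1$. Since the stable set is open, some $\lambda_0\in\Lambda$ is unstable. At a jump it must have a second minimizer, which defines a function $g$ as in A.4. Put $\eta=E\epsilon/(1+E\alpha_c)$, so that $\lambda_0+\eta(\lambda_0-o)\in\Lambda_\alpha$.

Independently on each round, let the adversary play $o$ with probability $\eta/(1+\eta)$, and $\lambda_0+\eta(\lambda_0-o)$ otherwise. The mean weight is $\lambda_0$. Both minimizers have expected total loss $T\Phi(\lambda_0)$, and the player can do no better. Comparing with the better of the two in hindsight gives
$$V_T\ge\tfrac12\mathbb E\Big|\sum_tg(\lambda_t)\Big|=\tfrac12(1+\eta)g(o)\,\mathbb E|N-\mathbb EN|,$$
where $N$ counts the plays of $o$. The centered binomial $X=N-\mathbb EN$ has variance $s^2\asymp\epsilon T\ge1$ and fourth moment at most $3s^4+s^2$. Hölder's inequality gives $\mathbb E|X|\ge s^3/(\mathbb EX^4)^{1/2}\gtrsim\sqrt{\epsilon T}$.

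Finally, for any type and any fixed $\alpha>\alpha_c$, these bounds and monotonicity give $V_T\gtrsim\sqrt T$. Lemma 1 with $J=1$ matches this. ∎

## B Proof of Theorem 2

Let $\bar\lambda_t$ be the average of the first $t$ weights. By telescoping, the regret of ERM equals
$$\sum_{t=1}^Tt\,D_{\bar\lambda_t}(\hat\beta_t).\tag{15}$$

**Upper bounds.** Let $\alpha\le\alpha_c$, and first suppose ERM plays $b(\bar\lambda_{t-1})$. For $p,p'\in\Lambda_\alpha$, put $r=\|b(p)-b(p')\|$. By (1), (10) or (14),
$$r^q+\gamma r^2\lesssim D_p(b(p'))\le f_{p-p'}(b(p'))-f_{p-p'}(b(p))\lesssim r\|p-p'\|.$$
Here $\gamma=\epsilon_-$ near a wall or cusp, and $\gamma=1$ near a jump or for fixed $\alpha<\alpha_c$. Since $\|\bar\lambda_t-\bar\lambda_{t-1}\|\lesssim1/t$, the sum (15) is at most a constant times
$$\sum_{t\le T}\frac1t\min\{t^{2a},1/\gamma\}\asymp\Psi(\gamma,T^{2a}).$$

Other tie-breaking rules change the regret by $O(1)$. Indeed, by A.4, all minimizers for $\bar\lambda_{t-1}$ have equal risks on the smallest face of $\Lambda$ containing $\bar\lambda_{t-1}$. Each play outside this face enlarges it, which can happen at most $E$ times. For $\alpha>\alpha_c$, the bound $O(T)$ holds because the losses are bounded.

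**Lower bounds.** The logarithmic bounds follow from Theorem 1. For the others, suppose $\lambda\pm u\in\Lambda_\alpha$. In each consecutive pair of rounds, play these two weights in random order. On an odd round $t$, the average $\bar\lambda_t$ equals $\lambda\pm u/t$, with a sign independent of $\hat\beta_t$. Thus (15) has expectation at least
$$\frac12\sum_{t\le T,\ t\text{ odd}}t\,\Delta_{\lambda,u}(1/t).$$

For $\epsilon\le0$, (12) makes this $\gtrsim\Psi(\epsilon_-,T^{2a})$. For small fixed $\epsilon>0$, (13) makes it $\Omega(T)$ at a wall or cusp. At a jump, take $\lambda=\lambda_0$ and $u=\eta(\lambda_0-o)$ as in A.5. Then (11) gives $\Delta_{\lambda,u}(\delta)\ge\eta g(o)\delta$, and the sum is again $\Omega(T)$. Monotonicity in $\alpha$ completes the proof. ∎

## C Proof of Existence for Theorem 3

At a generic wall or cusp, A.3 produces a nonzero $u\in\mathcal U_I$ with $I$ nonempty. This requires $E\ge3$, which proves the claim for $E=2$.

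For $E=3$, we prescribe the risks $\ell_e$ at the vertices of $\Lambda_1$ by setting $f_e=(\ell_e+\ell_1+\ell_2+\ell_3)/4$.

| Type | $B$ | $\ell_1,\ \ell_2$ | $\ell_3$ |
|---|---|---|---|
| Cusp | $[-1,1]$ | $x^2/2-\log\cosh x\pm x$ | $x^2/2+5\log\cosh x$ |
| Wall | $[0,1]$ | $x^3\pm x$ | $3(x-\frac12)^2$ |
| Jump | $[-1,1]$ | $-x^2,\ \ 3(x-\frac12)^2$ | $3(x-\frac12)^2$ |

In each row the $f_e$ are strongly convex and have no common minimizer.

In the first row, $f_e/2$ is, up to an additive constant, a logistic risk plus the penalty $x^2/4$. The feature equals $2$ with probabilities $\frac14,\frac14,1$ in the three environments, and equals $0$ otherwise. When it is nonzero, the $\pm1$ label has means $-\frac12,\frac12,0$.

**Cusp and wall.** Call $(\lambda,x)$ *bad* if $f_\lambda'(x)=0$ and $f_\lambda''(x)\le0$. If a weight belongs to no bad pair, then $f_\lambda'$ can only cross zero upward, so the weight is stable.

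Over $\Lambda_1$ the only bad pair is $(\lambda_0,0)$, where $\lambda_0$ is the midpoint of the first two vertices. Their difference $u$ satisfies $f_u=2x$. Hence, even after a small perturbation, we can restore the equation $f_\lambda'(x)=0$ by moving along $u$. For each $\alpha>1$, a small negative coefficient on $\ell_3$ then gives a bad pair with $f_\lambda''(0)<0$, and this persists under small perturbations.

By compactness, for nearby environments the least radius $\alpha'$ admitting a bad pair is near $1$, and all bad pairs over $\Lambda_{\alpha'}$ are near $(\lambda_0,0)$. Moving inward and correcting along $u$ exhibits each of them as a limit of stationary pairs over $\operatorname{int}\Lambda_{\alpha'}$. Those pairs are minimizers, so the limit is a degenerate minimizer. Therefore $\alpha_c=\alpha'$, and the transition is not a jump.

In the first row the degenerate minimizers are interior, so we have a cusp. In the second, $f_\lambda'''\ne0$ near $(\lambda_0,0)$. This rules out an interior degenerate minimizer, so we have a wall.

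**Jump.** Every affine combination has the form $(4s-1)x^2-3sx$ plus a constant. Its first and second derivatives have no common zero, and this persists over $\Lambda_2$ under small perturbations. For $|s|\le1/100$ the risk is strictly concave, and its minimizer switches endpoints as $s$ crosses this interval. That also persists. Hence nearby environments have a jump with $\alpha_c\le2$.

In the unperturbed example, every $s>0$ is stable, $s=0$ is not, and the least playable $s$ is $(1-\alpha)/2$. So convexity is lost at $\alpha=1/2$, while $\alpha_c=1$. ∎

**Non-generic exponents.** On $[-1,1]$, take $\ell_1,\ell_2=x^{2j}\pm x$ and $\ell_3=x^2$, with $j\ge2$. Then $\alpha_c=1$. Every risk in $\Lambda_1$ has second derivative $\gtrsim x^{2j-2}$, so (2) holds with $q=2j$ and $\gamma=J=0$. At the midpoint of the first two vertices, with $f_u=x$, we have $\Delta_{\lambda,u}(\delta)\asymp\delta^{q/(q-1)}$. Lemmas 1 and 2 give $V_T(1)\asymp T^{(j-1)/(2j-1)}$.

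## D Lemmas

*Proof of Lemma 1.* A randomized player in effect chooses an expected risk vector $z\in\operatorname{conv}F(B)$. Thus $V_T=W_0(0)$, where $W_T=-\Phi$ and
$$W_{t-1}(w)=\min_z\max_{\lambda\in\Lambda_\alpha}\big[\langle\lambda,z\rangle+W_t(w+\lambda)\big].$$
Let $\nu_1,\dots,\nu_E$ be the vertices of $\Lambda_\alpha$. If $W_t$ is convex, the maximum is attained at a vertex, and the minimax theorem gives
$$W_{t-1}(w)=\max_\mu\Big[\Phi\Big(\sum_e\mu_e\nu_e\Big)+\sum_e\mu_eW_t(w+\nu_e)\Big],$$
where $\mu$ ranges over probability vectors. This function is again convex.

By induction, there is a vertex-valued process $(\lambda_t)$, with conditional means $p_t$ given the past, such that $V_T=\mathbb E[\sum_t\Phi(p_t)-\Phi(\sum_t\lambda_t)]$. Let $\beta^*$ be a minimizer in hindsight, and put $\xi_t=p_t-\lambda_t$ and $D_t=D_{p_t}(\beta^*)$. Then
$$V_T=\mathbb E\sum_t\big[\langle\xi_t,F(\beta^*)\rangle-D_t\big].$$
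Write $F(\beta^*)=F(\pi\beta^*)+Z$. We bound the two resulting parts separately, giving each half of $\sum_tD_t$.

*The first part.* Round one contributes $O(1)$. For each power of two $n<T$, put $X_n=\sum_{n<t\le\min(2n,T)}\xi_t$. This sum has conditional mean zero after round $n$, and $\mathbb E\|X_n\|^2\lesssim n$. For any $s\in(n/2,n]$, the point $b_{p_s}$ is already determined by then, so
$$\mathbb E\langle X_n,F(\pi\beta^*)\rangle\le C\,\mathbb E\big[\|X_n\|\,\|\pi\beta^*-b_{p_s}\|\big].$$
Average over these $s$ and subtract $\frac12\sum_{n/2<s\le n}D_s$. By (2), the result is at most
$$\mathbb E\sup_{D\ge0}\Big[C\|X_n\|\big(J+\min\{D^{1/q},(D/\gamma)^{1/2}\}\big)-\frac{nD}4\Big]\lesssim J\sqrt n+\min\{n^a,1/\gamma\}.$$
The last step uses Young's inequality and $q/(q-1)\le2$. The intervals $(n/2,n]$ are disjoint, so summing over $n$ gives $O(J\sqrt T+\Psi(\gamma,T^a))$.

*The second part.* By (2), the numbers $z_e=\langle\nu_e,Z\rangle+CJ^2$ are nonnegative and bounded. Let $I_{te}$ indicate that $\lambda_t=\nu_e$, and let $\mu_{te}$ be its conditional mean. Then
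$$\langle\xi_t,Z\rangle=\sum_ez_e(\mu_{te}-I_{te}),\qquad D_t\ge\langle p_t,Z\rangle=\sum_e\mu_{te}z_e-CJ^2.$$
For $0<\eta\le\frac12$ we have $D_t/2\ge\eta D_t$. The second part is therefore at most
$$\mathbb E\sum_ez_eY_e+C\eta J^2T,\qquad\text{where } Y_e=\sum_t\big((1-\eta)\mu_{te}-I_{te}\big).$$
The conditional mean of $\exp(-\eta I_{te})$ is at most $\exp(-\eta(1-\eta)\mu_{te})$. Hence $\mathbb E\exp(\eta Y_e)\le1$, and $\mathbb E(Y_e)_+\le1/\eta$. Taking $\eta=1/(2+J\sqrt T)$ bounds the second part by $O(1+J\sqrt T)$. ∎

*Proof of Lemma 2.* Draw $\theta$ uniformly from $[-3\delta,3\delta]$. Play $\lambda+s_tu$, where the $s_t$ are independent signs with mean $\theta$. Comparing with a minimizer of $f_{\lambda+\theta u}$ shows that the expected regret is at least $\sum_t\mathbb E\,r_t(\theta)$, where
$$r_t(\theta)=\mathbb E\big[D_{\lambda+\theta u}(\hat\beta_t)\mid\theta\big].$$

Put $\varphi(\theta)=\Phi(\lambda+\theta u)$. Fix $t\ge\delta^{-2}$, $h=t^{-1/2}$ and $|\theta|\le2\delta$. The laws of the first $t-1$ signs under $\theta-h$ and $\theta+h$ have Kullback–Leibler divergence $O(th^2)=O(1)$. By the Bretagnolle–Huber inequality, their overlap is at least $\frac12\exp(-\mathrm{KL})\gtrsim1$. For any predictor, the two excess risks sum to at least $2\varphi(\theta)-\varphi(\theta-h)-\varphi(\theta+h)$. Therefore
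$$r_t(\theta-h)+r_t(\theta+h)\gtrsim\int(h-|s-\theta|)_+\,\tau(ds),$$
where $\tau=-\varphi''$ is a nonnegative measure by concavity.

Now $\tau([-\delta,\delta])\ge\Delta_{\lambda,u}(\delta)/\delta$. Integrating over $|\theta|\le2\delta$ thus gives
$$\mathbb E\,r_t(\theta)\gtrsim\frac{h^2}{\delta}\,\tau([-\delta,\delta])\ge\frac{\Delta_{\lambda,u}(\delta)}{\delta^2t}.$$
Summing over $\delta^{-2}\le t\le T$ proves the lemma. ∎
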